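# On the Origin of the Triangle Relations in Mean-Field Aging

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of aging in mean-field glasses rests on a postulate of Cugliandolo and Kurchan: the correlations at three long times obey a "triangle relation". We show that this postulate follows from the other hypotheses of the theory.

We assume a non-negative response, a correlation that decays monotonically to zero, and a fluctuation-dissipation plot that converges to a concave, strictly decreasing curve. We prove that a triangle relation then exists and is determined by that curve, and that in each discrete scale the correlation is asymptotically a function of $h(t)-h(t')$. This holds for the asymptotic equations of the Sherrington-Kirkpatrick model near its transition, and for the exact positive-temperature Langevin equations of finite spherical mixtures containing a term with $p\ge3$.

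The main tool is a model-independent rigidity theorem, by which one weighted area determines the whole curve described by the three correlations.

## 1. Introduction

An aging system is not homogeneous in time, so its mean-field equations involve functions of two variables. In their study of the Sherrington-Kirkpatrick (SK) model [1], Cugliandolo and Kurchan eliminated the times by means of two postulates. The first makes the response a function of the correlation. The second is the triangle relation: for three long times,

$$C(t_{max},t_{min})=f\big(C(t_{max},t_{int}),\,C(t_{int},t_{min})\big). \tag{1.1}$$

Assuming $f$ continuous, and smooth between its fixed points, they obtained the division of the correlation into scales. Different scales compose ultrametrically, and each scale is stationary in a suitable time $h(t)$.

This structure, or the related ansatz of time domains of Franz and Mézard [3], underlies the solutions of Refs. [2,4,5] and the links with the statics in Refs. [6,7]. It is also an input of the recent aging phase diagram of mixed spherical models [8]. In structural glasses eq. (1.1) is used to test for the existence of a material time [9]. As far as we know, it has not been derived in general. Reparametrization invariance does not provide a derivation: it produces new solutions from a stationary one, but does not exclude solutions of a different kind.

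Our starting point is a numerical device of Ref. [1]. There $C(t_{max},t_{int})$ was plotted against $C(t_{int},t_{min})$, and the area enclosed by the curve was measured in order to reduce the noise. We ask: *does the area determine the curve?* The question matters because, once the first postulate is granted, the equation for the response prescribes a weighted version of this area.

We shall show that the answer is yes for the weights that arise from the dynamics. Consequently, under the assumptions of Section 3, the second postulate follows from the first. No smoothness and no rate of convergence are needed. Those assumptions themselves are not proved here.

Sections 2 and 3 give the equations, the assumptions and the result. Section 4 derives the area law. Section 5, which does not refer to any model, proves the rigidity theorem. In Section 6 we combine the two, and in Section 7 we treat the SK and $p$-spin models. The Appendix constructs the stationary solutions used for comparison.

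## 2. The relaxational dynamics

Let $C(t,t')$ be the correlation, continuous and symmetric, with $C(t,t)=\bar q$. Let $G(t,t')$ be the response and $\chi(t,t')=\int_{t'}^tG(t,s)\,ds$. For $t>t'$ consider

$$\gamma\,\partial_tG+[\mu(t)-\psi'(C)]\,G=\int_{t'}^tD'(C(t,s))\,G(t,s)\,G(s,t')\,ds, \tag{2.1}$$

$$\gamma\,\partial_tC+\mu(t)C-\psi(C)=\int_0^tD'(C(t,s))\,G(t,s)\,C(s,t')\,ds+\int_0^{t'}D(C(t,s))\,G(t',s)\,ds. \tag{2.2}$$

Here $D\not\equiv0$ and $\psi$ are polynomials with non-negative coefficients that vanish at $0$. We treat two cases.

*Asymptotic equations:* $\gamma=0$, $\mu$ is constant and $\deg\psi\ge2$. Equations (4.1) and (4.2) of Ref. [1], for the SK model at $T=T_c-\tau$, correspond to $D(c)=c$, $\psi(c)=yc^3$, $\bar q=q$ and $\mu=2(q-\tau)$. The aging equations of spherical models, including those of Ref. [8] at $T=0$, correspond to $\psi\propto D$.

*Langevin equations:* $\gamma=1$, $\bar q=G(t,t)=1$, $T>0$, $\psi=0$ and $\deg D\ge2$. These are the exact $N\to\infty$ equations [2,10] of the spherical model with covariance $N\nu$, where $D=\nu'$. No term is neglected.

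Integrating eq. (2.1) over its second argument gives

$$\gamma\,\partial_t\chi(t,t')+\int_{t'}^t[\mu(t)-\psi'(C(t,s))]\,G(t,s)\,ds=\gamma+\int_{t'}^tD'(C(t,s))\,G(t,s)\,\chi(s,t')\,ds. \tag{2.3}$$

The equal-time condition, which defines $\mu(t)$ in the Langevin case, is

$$\mu(t)\bar q-\psi(\bar q)=\gamma T+\int_0^t\big[C\,D'(C)+D(C)\big](t,s)\;G(t,s)\,ds. \tag{2.4}$$

In the asymptotic case we use only eqs. (2.3) and (2.4). We allow errors that vanish as $t\to\infty$ in (2.4), and as $t'\to\infty$, uniformly in $t$, in (2.3).

## 3. Assumptions and result

We make three assumptions, all taken in substance from Ref. [1].

*i. Weak ergodicity breaking.* For $t\ge t'$, $C(t,t')$ is non-increasing in $t$ and non-decreasing in $t'$. It tends to $0$ as $t\to\infty$ at fixed $t'$. Moreover $G\ge0$.

*ii. A limiting fluctuation-dissipation plot.* As $t\to\infty$,

$$\sup_{0\le t'\le t}\big|\chi(t,t')-F(C(t,t'))\big|\to0,\qquad F(c)=\int_c^{\bar q}X(a)\,da. \tag{3.1}$$

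This includes the weakness of the long-term memory. Our $X$ contains the factor $1/T$.

*iii. Concavity.* On $(0,\bar q)$, $X$ is positive, bounded and non-decreasing. In the Langevin case $X\le1/T$.

We shall see that $\mu(t)$ has a limit $\mu$. Define

$$\Lambda(c)=\int_c^{\bar q}D'X,\qquad U(c)=\gamma+\Lambda(c)F(c)-\int_c^{\bar q}(\mu-\psi')X. \tag{3.2}$$

A *discrete scale* is a connected component $(c_1,c_0)$ of $\{c\in(0,\bar q):U(c)>0\}$. Given a scale, we write $[c]$ for the point of $[c_1,c_0]$ nearest to $c$.

**Theorem 1.** *In either case of Section 2, assume i–iii. Then:*

*(a) $U\ge0$, and $X$ is constant on each discrete scale.*

*(b) For each discrete scale there are a decreasing homeomorphism $\varphi:[0,\infty]\to[c_1,c_0]$, depending only on the model and on $X$, and a continuous non-decreasing function $h$, such that*

$$\sup_{t\ge t'}\big|\,[C(t,t')]-\varphi\big(h(t)-h(t')\big)\big|\to0\qquad(t'\to\infty). \tag{3.3}$$

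*(c) Equation (1.1) holds with an error that vanishes uniformly as $t_{min}\to\infty$, where*

$$f(a,b)=\begin{cases}\varphi\big(\varphi^{-1}(a)+\varphi^{-1}(b)\big)&\text{if }a,b\text{ lie in the same discrete scale},\\ \min(a,b)&\text{otherwise}.\end{cases} \tag{3.4}$$

The function (3.4) is an ordinal sum in the sense of the theory of semigroups on an interval [11]. It is continuous, commutative and associative. There may be infinitely many scales.

## 4. The area law

In this section $o(1)$ refers to $t'\to\infty$, uniformly in $t$.

### 4.1 The equation of motion as an area

For $J=[t',t]$ write $c=C(J)=C(t,t')$, $a_s=C(t,s)$ and $b_s=C(s,t')$. The region measured in Ref. [1], and its weighted area, are

$$\Omega(J)=\bigcup_{s\in J}\,(c,a_s]\times(c,b_s],\qquad S(J)=\iint_{\Omega(J)}D'(a)X(a)X(b)\,da\,db.$$

By eq. (3.1) and an integration by parts, we may replace $G(t,s)\,ds$ by $X(a_s)\,da_s$ against any bounded function of $s$ of uniformly bounded variation, with error $o(1)$. Applied to eq. (2.4), this gives $\mu(t)\to\mu$.

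In eq. (2.3) we first replace $\chi(s,t')$ by $F(b_s)$, which is allowed because $G\ge0$ has bounded integral. The last term then becomes $\Lambda(c)F(c)-S(J)+o(1)$. Hence

$$\gamma\,\partial_t\chi(t,t')+S(J)=U(C(J))+o(1). \tag{4.1}$$

Let us control the derivative in the Langevin case. By eq. (2.2), $\partial_tC$ is bounded. Therefore $\Theta=U(C(J))-S(J)$ is uniformly Lipschitz in $t$, and for fixed $\Delta$ of either sign, with $t+\Delta\ge t'$,

$$F(C(t+\Delta,t'))-F(C(t,t'))=\Delta\,\Theta+O(\Delta^2)+o(1).$$

The left side is non-negative for $\Delta>0$. Taking $\Delta$ small, we obtain

$$S(J)\le U(C(J))+o(1). \tag{4.2}$$

Taking $\Delta$ small and negative shows that equality holds in (4.2) whenever

$$C(t-\Delta_0,t')=C(t,t')+o(1)\quad\text{for some fixed }\Delta_0>0. \tag{4.3}$$

In the asymptotic case equality always holds.

### 4.2 X is constant in a discrete scale

Every $c\in(0,\bar q)$ is attained by arbitrarily late intervals, so eq. (4.2) gives $U\ge0$.

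Next, $U(0)=0$. To see this, fix a large $t'$ and let $t\to\infty$ along a sequence on which $\gamma\,\partial_t\chi\to0$. Such a sequence exists because $\chi$ is bounded. By assumption *i*, $\sup_s\min(a_s,b_s)\to0$, so $S\to0$. Now use eq. (4.1) and let $t'\to\infty$.

From eq. (3.2),

$$U'=-XM,\qquad M=D'F+\Lambda+\psi'-\mu, \tag{4.4}$$

and $M$ is continuous. After integration by parts, the limit of eq. (2.4) reads $\int_0^{\bar q}M=-\gamma T$. Also $U(\bar q)=\gamma$, and $U(c)/X(c)\le\int_0^c|M|\to0$ as $c\to0$. Therefore

$$\gamma T=\int_0^{\bar q}\frac{U'}{X}\,dc=\frac{\gamma}{X(\bar q-)}+\int_{(0,\bar q)}U\,d(-1/X).$$

By assumption *iii*, the first term on the right is at least $\gamma T$ and the measure $d(-1/X)$ is non-negative. This measure must therefore vanish where $U>0$, which proves Theorem 1(a). In the Langevin case we also obtain $X(1-)=1/T$.

Finally, $M=0$ at every zero of $U$ in $(0,\bar q]$. At an interior zero this follows from $U\ge0$ and eq. (4.4). The point $\bar q$ is a zero only in the asymptotic case, and there eq. (4.1) gives $U(c)=O((\bar q-c)^2)$.

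## 5. Rigidity of triangles

A *size* on a compact interval $I$ is a function $\rho(J)$ of its closed subintervals that is continuous in the endpoints, non-decreasing under inclusion, and zero on points. For $J=[t',t]$ put

$$\rho=\rho(J),\qquad x_s=\rho([s,t]),\qquad y_s=\rho([t',s]).$$

The monotone curve $(x_s,y_s)$ joins $(\rho,0)$ to $(0,\rho)$. The size is additive exactly when all these curves are straight.

The *bulge* of $J$ is the set of points with $x+y>\rho$ such that $x<x_s$ and $y<y_s$ for some $s$. The *dent* is defined by reversing the three inequalities. Let $P(J)$ and $Q(J)$ be the areas of the bulge and of the dent for a weight $k(x)\ell(y)\,dx\,dy$.

We require $k$ and $\ell$ to be positive, continuous and integrable on $(0,R_0]$, and *regular*: for some constant $A$,

$$A^{-1}(x/x')^{A}\le\frac{k(x)}{k(x')},\ \frac{\ell(x)}{\ell(x')}\le A\,\frac{x'}{x}\qquad(0<x\le x'\le R_0). \tag{5.1}$$

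**Theorem 2.** *Let $\rho_n$ be sizes on intervals $I_n$, with $\rho_n(I_n)\le R_0$. Suppose that for any $J_n\subset I_n$ with sizes bounded away from zero, along any subsequence,*

$$Q(J_n)\le P(J_n)+o(1). \tag{5.2}$$

*Suppose also that*

$$P(J_n)\le Q(J_n)+o(1) \tag{5.3}$$

*whenever, in addition, the curves of $J_n$ meet the axes only within $o(1)$ of their endpoints. Then*

$$\sup_{J\subset I_n}\ \sup_{s\in J}\ |x_s+y_s-\rho_n(J)|\to0.$$

The proviso in eq. (5.3) will absorb the faster scales and the time derivative.

The proof compares $\rho$ with additive functions. We first find one that bounds $\rho$ from above. We then lower it until it is nearly exact on most short intervals, and finally extend this agreement to long ones. The first-contact argument and the iteration are borrowed from the regularity theory of elliptic equations.

We drop the index $n$ and pass to subsequences freely. We may suppose $\rho(I)\ge\rho_0>0$. Parameters such as $r,H,\zeta$ are fixed before $n\to\infty$, and all statements are for large $n$. Constants $K$ depend only on $A$ and may change from line to line.

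### 5.1 Bulges and dents

Put $N=\rho^2k(\rho)\ell(\rho)$. Let $E\ge0$ be a function, and consider the points of $(0,\rho)^2$ with $\max(x,y)\ge\rho/4$ and $|x+y-\rho|\le E(\min(x,y))$. By eq. (5.1), their area is at most

$$K\,\frac N\rho\int_0^\rho E(x)\,\frac{dx}x. \tag{5.4}$$

Points of the bulge always satisfy $x+y-\rho<\min(x,y)$.

**Lemma 1.** *Let $0<\zeta\le1$ and $p=4+4A$. If $x_s+y_s\le(1+\zeta)\rho$ for all $s$, then $x_s+y_s\ge(1-K\zeta^{1/p})\rho-o(1)$ for all $s$.*

*Proof.* We may assume that $\rho$ is bounded away from zero. Equation (5.4) with $E(x)=\sqrt{x\zeta\rho}$ gives $P\le K\sqrt\zeta\,N$. If $x_s+y_s=(1-\delta)\rho$ with $\delta>0$, the dent contains a square of side $\delta\rho/4$ on which both coordinates exceed $\delta\rho/4$. Hence $Q\ge K^{-1}\delta^{2+2A}N$. Now apply eq. (5.2). ∎

It follows that there is a constant $\kappa\ge4$ such that, for sizes bounded away from zero,

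$$\max(x_s,y_s)\ge\rho/\kappa\quad\text{for all }s. \tag{5.5}$$

Indeed, if this fails at one point, monotonicity gives $x_s+y_s\le(1+1/\kappa)\rho$ along the whole curve. For large $\kappa$ that point then contradicts Lemma 1.

### 5.2 Clocks

Put $\theta=1/\log_2\kappa\le1/2$ and $E_r(x)=\min(r,\,r^{1-\theta}x^\theta)$. A *clock* is a finite measure $m$ on $I$ with full support and no atoms. We call it an *upper clock with error $r$* if for all $J$

$$\rho(J)\le m(J)+r, \tag{5.6}$$

and a *lower clock with error $r$* if, uniformly in $J$,

$$m(J)\le\rho(J)+E_r(\rho(J))+o(1). \tag{5.7}$$

These inequalities need only be checked on short intervals.

**Lemma 2.** *There is a constant $K_0$ with the following property. Let $H\ge3r$, and suppose $\eta=K_0(r/H)\log(H/r)\le1/10$. If (5.6) holds whenever $m(J)\le H$, then $(1+\eta)m$ is an upper clock with error $r$. If (5.7) holds whenever $m(J)\le H$, then $(1-\eta)m$ is a lower clock with error $r$.*

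*Proof.* Put $e=\eta H/30$. For $K_0\ge60$ we have $2r\le e\le H/300$. Call an interval *long* if its mass is at least $H/10$.

*Lower clock.* Let $B(J)=(1-\eta)m(J)+e$. It suffices to show that $\rho>B$ on long intervals. By hypothesis this holds for those of mass at most $H$.

Suppose it fails, and take a long $J=[t',t]$ of least mass with $\rho(J)\le B(J)$. Then $m(J)>H$ and $\rho\ge B$ on all long subintervals of $J$. By continuity $\rho=B(J)\ge0.9H$.

When both parts $[t',s]$ and $[s,t]$ are long, the point $(x_s,y_s)$ dominates $(B([s,t]),B([t',s]))$. The latter points lie on the line $x+y=\rho+e$ and cover the range $0.4\rho\le x\le0.6\rho$. Therefore

$$P\ge K^{-1}Ne/\rho.$$

When $[s,t]$ is not long, $[t',s]$ is long, and

$$y_s\ge\rho-m([s,t])\ge\rho-x_s-E_r(x_s)-o(1).$$

The same holds with the two parts exchanged. So the curve meets the axes only within $o(1)$ of its endpoints. Moreover, every point of the dent has $\min(x,y)<H/10$ and $\rho-x-y\le E_r(\min(x,y))+o(1)$. By eq. (5.4) and the integrability of the weights,

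$$Q\le K(N/\rho)\,r\log(H/r)+o(1).$$

Since $e=(K_0/30)\,r\log(H/r)$, this contradicts eq. (5.3) for large $K_0$.

*Upper clock.* Let $B(J)=(1+\eta)m(J)-e$, and suppose that $\rho(J)\ge B(J)$ for some long $J$. Take one of least mass. Then $m(J)>H$ and $\rho=B(J)\ge H$.

When both parts are long, the curve is dominated by points of the line $x+y=\rho-e$, so $Q\ge K^{-1}Ne/\rho$. When $[s,t]$ is not long, $x_s\le m([s,t])+r$ and $y_s\le\rho-m([s,t])$, and symmetrically.

Every point of the bulge thus has $\min(x,y)\le H/5$ and $x+y-\rho\le\min(r,x,y)\le E_r(\min(x,y))$. Hence $P\le K(N/\rho)\,r\log(H/r)$, which contradicts eq. (5.2). ∎

**Lemma 3.** *For every $r>0$ there is an upper clock $m_0$ with error $\kappa^2r$ such that*

$$m_0(J)\le K\big[\rho(J)+E_r(\rho(J))\big]+o(1). \tag{5.8}$$

*Proof.* Cut $I$ into consecutive steps of size $r$ and a remainder of smaller size. Split each step into two parts of equal size, and repeat this $j_n$ times. If $j_n\to\infty$ slowly enough, eq. (5.5) shows that the pieces of generation $j\le j_n$ have size at least $r\kappa^{-j}$.

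Define $m$ by spreading mass $r2^{-j_n}$ uniformly on each final piece, and mass $1/n$ on the remainder if there is one. An interval of size less than $r\kappa^{-j}$ contains no piece of generation $j$, so its mass is at most $2r2^{-j}+o(1)$. Thus

$$m(J)\le4E_r(\rho(J))+o(1)\qquad\text{if }\rho(J)<r.$$

Let $L$ be a large constant. The clock $m/L$ satisfies (5.7), with error $4r/L$, whenever $m(J)/L\le r$. By Lemma 2, $m/(2L)$ is a lower clock with error $r$.

If $m(J)\le r$, then $J$ is covered by four consecutive intervals of size at most $r$, so $\rho(J)\le\kappa^2r$ by eq. (5.5). Apply Lemma 2 to $Lm$ with $H=Lr$. It shows that $m_0=2Lm$ is an upper clock with error $\kappa^2r$. ∎

The next lemma says that an upper clock that is nearly exact on an interval is nearly exact inside it. Put $\sigma=1/(4p^2)$.

**Lemma 4.** *Let $m$ be an upper clock with error at most $\zeta H$, where $\zeta\le1$. Suppose $m(J)\le H$ and $\rho(J)\ge m(J)-\zeta H$. Then $\rho(J')\ge m(J')-K_1\zeta^\sigma H$ for all $J'\subset J$, with a constant $K_1\ge1$.*

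*Proof.* If $\rho\le3\sqrt\zeta H$, then $m(J)\le4\sqrt\zeta H$ and there is nothing to prove. Otherwise $x_s+y_s\le\rho+3\zeta H\le(1+\sqrt\zeta)\rho$. Lemma 1 and the bound $x_s\le m([s,t])+\zeta H$ then give

$$y_s\ge m([t',s])-K\zeta^{1/(2p)}H.$$

Now repeat the argument on $[t',s]$, cutting from the other end, with $K\zeta^{1/(2p)}$ in place of $\zeta$. If that number exceeds $1$, the conclusion is trivial. ∎

### 5.3 Tightening a clock

Fix a small $\varepsilon>0$. For large $L$ define $\zeta$ by $K_1\zeta^\sigma L=\varepsilon/2$, so that $\zeta\le\varepsilon$. Since $\log(1/\zeta)=O(\log(L/\varepsilon))$, we can fix $L$ with

$$\eta:=K_0\,\frac{6\zeta}L\,\log\frac L{6\zeta}\le\frac{\varepsilon\zeta}2.$$

Let $m$ be an upper clock, and write its error as $\zeta R$. Cut $I$ into *cells* of mass $R$ and a remainder of smaller mass. Call a cell *slack* if its size is less than $(1-\varepsilon)R$.

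Suppose that the slack cells carry mass at least $\varepsilon\,m(I)$. Let $m'$ equal $(1-\zeta)m$ on these cells and $m$ elsewhere. Consider any $J$ with $m'(J)\le LR/2$, so that $m(J)\le LR$.

- If $J$ contains a slack cell, Lemma 4 with $H=LR$ forces $\rho(J)<m(J)-\zeta LR\le m'(J)$.
- If it contains none, then $m'(J)\ge m(J)-2\zeta R$, and so $\rho(J)\le m'(J)+3\zeta R$.

By Lemma 2, $(1+\eta)m'$ is an upper clock. Its error is three times that of $m$. It is bounded by $(1+\varepsilon\zeta/2)m$, and its total mass is at most $(1-\varepsilon\zeta/2)\,m(I)$.

We iterate this operation, starting from the clock $m_0$ of Lemma 3. For $r\le\rho_0$ we have $m_0(I)\le K_2\rho(I)$ with a constant $K_2$. Let $j_*$ be the least integer with $K_2(1-\varepsilon\zeta/2)^{j_*}<1/2$, and choose $r$ so small that $3^{j_*}\kappa^2r/\zeta\le\varepsilon\rho_0$.

After $j_*$ rounds we would have an upper clock whose mass and error are both less than $\rho(I)/2$. This is impossible, so the iteration stops at some $j<j_*$, where $(1+\varepsilon\zeta/2)^j\le2K_2$.

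We have obtained an upper clock $m\le2K_2m_0$, with error $\zeta R\ge r$ and $R\le\varepsilon\rho_0$, whose slack cells carry mass less than $\varepsilon\,m(I)$.

### 5.4 The matching lower clock

Put $r_1=K_1\varepsilon^\sigma R$ and $H=\varepsilon^{\sigma/2}R$. For small $\varepsilon$ we have $r\le r_1\le H<R/4$. By Lemma 4, $\rho(J)\ge m(J)-r_1$ for every $J$ contained in a cell that is not slack.

From each such cell remove mass $2H$ at both ends, and call what is left a *core*. Let $\tilde m$ be the restriction of $m$ to the cores, plus a uniform measure of total mass $1/n$.

Suppose $\tilde m(J)\le H$. If $J$ meets two cores, it contains one of the removed ends, so $\rho(J)\ge2H-r_1\ge\tilde m(J)$. If it meets at most one, then $\tilde m(J)\le\rho(J)+r_1+o(1)$.

Use these bounds when $\rho(J)\ge r_1$, and eq. (5.8) when $\rho(J)<r_1$. Since $KE_{r_1}\le E_{K^2r_1}$, it follows that $\tilde m$ satisfies (5.7) with error $Kr_1$ whenever $\tilde m(J)\le H$.

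The ratio $r_1/H$ tends to zero with $\varepsilon$. Lemma 2 therefore gives, for every $J\subset I$,

$$(1-\eta')\,\tilde m(J)-Kr_1-o(1)\le\rho(J)\le m(J)+\zeta R,$$

where $\eta'\to0$ as $\varepsilon\to0$.

The mass of $m$ outside the cores is at most $(\varepsilon+4\varepsilon^{\sigma/2})\,m(I)+R$, and $m(I)\le KR_0$. Hence $\limsup_n\sup_J|\rho(J)-m(J)|$ tends to zero with $\varepsilon$. Since $m$ is additive, Theorem 2 follows. ∎

## 6. Solution of the dynamical equations

### 6.1 An aging scale

Let $(c_1,c_0)$ be a discrete scale with $U(c_0)=0$, and let $X_0$ be the value of $X$ on it. This covers every scale except the uppermost one of the Langevin case.

In the Appendix we construct a decreasing homeomorphism $\varphi:[0,\infty]\to[c_1,c_0]$ for which the weights

$$k=X_0\,D'(\varphi)\,|\varphi'|,\qquad \ell=X_0\,|\varphi'|$$

satisfy the requirements of Section 5 on every bounded range, and

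$$U(\varphi(\rho))=\iint_{x,y<\rho<x+y}k(x)\ell(y)\,dx\,dy. \tag{6.1}$$

Define $\rho(J)=\varphi^{-1}([C(J)])$. Let $I_n$ be intervals of size at most $R_0$ whose left ends tend to infinity, and let $J\subset I_n$ have size bounded away from zero.

The substitution $a=\varphi(x)$, $b=\varphi(y)$ maps the part of $\Omega(J)$ with $a,b<c_0$ onto the part of $(0,\rho)^2$ above the curve. By eq. (6.1),

$$S(J)=U(C(J))-P(J)+Q(J)+S_{fast}(J),$$

where $S_{fast}\ge0$ is the area of the rest of $\Omega(J)$. Thus eq. (4.2) gives eq. (5.2).

Suppose now that the curve meets the axes only within $o(1)$ of its endpoints. Then $a_s\ge c_0$ implies $b_s=C(J)+o(1)$, and symmetrically, so $S_{fast}=o(1)$. In the Langevin case $c_0<1$ and $\partial_tC$ is bounded. Hence $a_{t-\Delta_0}\ge c_0$ for a fixed $\Delta_0>0$, and eq. (4.3) holds. In both cases eq. (4.2) is then an equality, which gives eq. (5.3).

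By Theorem 2, $\rho$ is additive up to $o(1)$ on late intervals of bounded size. Moreover, two adjacent late intervals of size at most $R$ have a union of size at most $2R+1$. Otherwise we could shrink the union around their common point until its size equals $2R+1$, contradicting additivity.

Choose times $t_j$ with $\rho([t_j,t_{j+1}])=1$. They exist by assumption *i*, and tend to infinity by continuity. Put

$$h(t)=j+\rho([t_j,t])\qquad(t_j\le t\le t_{j+1}).$$

For each $R$, finitely many applications of additivity give $\rho([t',t])=h(t)-h(t')+o(1)$ whenever $h(t)-h(t')\le R$. For larger differences, monotonicity gives $\rho\ge R-o(1)$. Since $\varphi(R)\to c_1$ as $R\to\infty$, eq. (3.3) follows.

### 6.2 The equilibrium scale

In the Langevin case there remains the scale $(q,1)$, where $q$ is the largest zero of $U$. Put $u=F(C)$. For bounded $t-t'$, eq. (4.1) gives

$$u(t,t')=\int_{t'}^t\big[U(C(v,t'))-S([t',v])\big]\,dv+o(1).$$

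The derivatives $dU/dF=M$ and $d\Lambda/dF=D'$ are bounded. The integrand is therefore a Lipschitz functional of $u$, for the supremum norm over subintervals of $[t',v]$.

Gronwall's inequality, applied to two late translates of $u$, shows that $C(t+x,t)$ converges locally uniformly to a function $\varphi(x)$. This function satisfies $(F\circ\varphi)'=U(\varphi)-S$.

Equation (2.1) gives $G(t,s)\ge\exp(-\int_s^t\mu)$, so $\varphi$ is strictly decreasing. Then $U(\varphi(x))\ge S>0$ for $x>0$, and hence $\varphi>q$. As $x\to\infty$ we have $S\to0$, so $U(\varphi(\infty))=0$ and $\varphi(\infty)=q$. With the monotonicity of $C$, this proves eq. (3.3) for $h(t)=t$ and completes Theorem 1(b).

### 6.3 Different scales

Take a sequence of triples with $t_{min}\to\infty$. Suppose that the two inner correlations tend to $a$ and $b$, and the outer one to $c\le\min(a,b)$. By compactness and the continuity of $f$, it suffices to show that $c=f(a,b)$.

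No zero $z$ of $U$ lies strictly between $c$ and $\min(a,b)$. If one did, we could shrink $[t_{min},t_{max}]$ around $t_{int}$ until its correlation equals $z$. The region $\Omega$ would then contain a fixed square, contradicting eq. (4.2).

On every discrete scale, eq. (3.3) gives

$$[c]=\varphi\big(\varphi^{-1}([a])+\varphi^{-1}([b])\big). \tag{6.2}$$

If $a$ and $b$ lie in the same scale, this is the claim. Suppose they do not, and that $c<\min(a,b)$. Then $(c,\min(a,b))$ lies in a single scale $(c_1,c_0)$, and $\max(a,b)\ge c_0$. Equation (6.2) gives $c=\min(a,b)$, a contradiction. This proves Theorem 1(c). ∎

## 7. Two models

We keep assumptions *i–iii*.

*The SK model near $T_c$.* Here $M=2F+3yc^2-\mu$. On a discrete scale $U$ would be a cubic with leading coefficient $-yX_0$, a double zero at $c_0$ and a zero at $c_1$:

$$U(c)=-yX_0\,(c-c_0)^2(c-c_1).$$

This is negative inside the scale, so no discrete scale exists. Hence $M\equiv0$, that is,

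$$X(c)=3yc,\qquad 2(\tau-q)+3yq^2=0,\qquad f=\min.$$

The ultrametric solution of Ref. [1] is thus the only limit compatible with *i–iii*. This case needs only Sections 4 and 6.3.

*The spherical $p$-spin model.* Take the Langevin equations with $D\propto c^{p-1}$, $p\ge3$, and suppose $q>0$. Now $U=1+(\Lambda-\mu)F$, and $(U/F)'=X(F^{-2}-D')$.

At an interior zero of $U$, the condition $M=0$ gives $F=(D')^{-1/2}$. The left side is concave and the right side strictly convex. Between two interior zeros $U/F$ would therefore decrease strictly, which is impossible. So $(0,q)$ is a single scale.

The conditions $U(0)=U(q)=0$ and $F(q)=(1-q)/T$ give $TX_0=(p-2)(1-q)/q$. Substitution shows that $\varphi(x)=qe^{-x}$ solves eq. (A.2) below, and its weights are regular. Section 6.1 then yields

$$\min\big(C(t,t'),q\big)=q\,e^{-[h(t)-h(t')]}+o(1).$$

This is the solution of Ref. [2], now obtained without a scaling ansatz.

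## 8. Discussion and conclusions

Under assumptions *i–iii*, the fluctuation-dissipation plot fixes the whole three-time geometry. The function $U$, computed from that plot, is the limit of the weighted area in the aging regime. Its zeros, together with $\bar q$, are the fixed points of $f$. In each discrete scale the only freedom left is the choice of $h$.

We have not shown that the dynamics satisfies *i–iii*, nor that every admissible $X$ is realized. There is numerical evidence against weak ergodicity breaking in some mixed models [12], and Horner found no ultrametric hierarchy in a related driven problem [13]. For the SK model we have treated only the asymptotic equations near $T_c$. As in Ref. [1], the rate of growth of $h$ in the aging scales remains undetermined.

The result restricts the ways in which the theory can fail. For these equations, a persistent violation of eq. (1.1) must come with a violation of *i–iii*, and these concern two-time functions alone.

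## Appendix: the stationary profile

We construct the function $\varphi$ of Section 6.1. Its equation is that of the $\alpha$-relaxation in mode-coupling theory [14,15], and the exponent relation (A.3) is known [5,14]. What we need in addition is the regularity (5.1), including the case of a vanishing exponent. That case occurs when a plateau of $X$ joins continuously a branch lying above it, as in some phases proposed in Ref. [8].

Put $z=c_0-\varphi$, $z_1=c_0-c_1$ and $g=z'$. Define

$$w(z)=D'(c_0-z),\qquad \alpha(z)=\int_0^zw,\qquad W(z)=U(c_0-z)/X_0^2.$$

Since $M(c_0)=0$, eq. (4.4) gives $W'=zw+\alpha-\lambda$, where

$$\lambda(z)=\frac{\Psi(c_0)-\Psi(c_0-z)}{X_0},\qquad \Psi=F(c_0)D'+\psi'.$$

On $[0,z_1)$ the polynomial $w$ is positive and non-increasing, and $\lambda'>0$. With $\Phi=\int_0^z\lambda=z\alpha-W$, eq. (6.1) becomes

$$\Phi(z(x))=\int_0^xz(x-v)\,d\alpha(z(v)). \tag{A.1}$$

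Equivalently, $z(0)=0$ and

$$\lambda(z)\,g=\tilde k*g,\qquad \tilde k=w(z)\,g. \tag{A.2}$$

As $W\ge0$, we have $W''(0)=2w(0)-\lambda'(0)\ge0$. So there is a unique $\beta\ge0$ with

$$\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}=\frac{\lambda'(0)}{2w(0)}. \tag{A.3}$$

Constants $K$ now depend on the scale.

**Continuation.** Suppose a positive, continuous, integrable $g$ solves eq. (A.2) on $(0,x_0]$, with $z(x_0)<z_1$. On $[x_0,x_0+\delta]$ the unknown part of $g$ enters only through $z$ and through convolution with the known part on $(0,\delta]$. For small $\delta$, eq. (A.2) is therefore a contraction that preserves positivity.

Splitting the convolution at $\delta$ and $x-\delta$ gives $g(x)\le\frac12\sup_{[x-\delta,x]}g+K\sup_{[\delta,x-\delta]}g$. So $g$ cannot blow up at a finite $x$. If $g$ is $C^1$ on $(0,x_0]$, it remains so. Indeed, $g'$ obeys a linear equation of the same type, because

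$$(\tilde k*g)'(x)=\tilde k(\tfrac x2)g(\tfrac x2)+\int_0^{x/2}\big[\tilde k(v)g'(x-v)+g(v)\tilde k'(x-v)\big]dv. \tag{A.4}$$

The right side of eq. (6.1) is positive at finite $\rho$, while $W(z_1)=0$. Hence $z$ does not reach $z_1$ at any finite $x$. That right side tends to zero as $\rho\to\infty$, so $z(\infty)=z_1$.

It remains to construct a regular solution near $x=0$.

**The case $\beta>0$.** Put $\xi=x^\beta$ and $z=\xi\,(1+V)$, where $V=\sum_{n\ge1}V_n\xi^n$. We have

$$\int_0^x(x-v)^{i\beta}\,d(v^{j\beta})=B_{ij}\,\xi^{i+j},\qquad B_{ij}=\frac{\Gamma(1+i\beta)\Gamma(1+j\beta)}{\Gamma(1+(i+j)\beta)}\le1,$$

and $B_{1j}$ decreases strictly with $j$. At order $\xi^2$, eq. (A.1) is eq. (A.3). At order $\xi^{n+2}$ it expresses $2w(0)(B_{11}-B_{1,n+1})V_n$ through earlier coefficients.

The factor multiplying $V_n$ is bounded below. So $V$ is majorized by the solution of $V=K[V^2+\xi\,\Pi(\xi,V)]$, for some polynomial $\Pi$ with non-negative coefficients. That series converges near $0$ by the implicit function theorem. Thus $g\sim\beta x^{\beta-1}$, and eq. (5.1) holds.

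**The case $\beta=0$.** Now $\lambda'(0)=2w(0)$. Choose $z_*<z_1$ such that, on $[0,z_*]$, the polynomial $W$ is increasing and $\lambda'>3w/2$.

For $0<\eta<1/3$ replace $\lambda$ by $\lambda_\eta=(1-\eta)\lambda$, and accordingly $W$ by $W_\eta=W+\eta\Phi$. The new exponent lies in $(0,1)$, so the previous case gives a solution. It reaches $z_*$, since $W_\eta>0$ on $(0,z_*]$. Rescale $x$ so that $z(1)=z_*$.

This solution is concave on $(0,1]$. Indeed, $g'<0$ near $0$. At a first zero $x$ of $g'$, both $g$ and $\tilde k$ are non-increasing on $(0,x]$, and eq. (A.4) gives

$$(\tilde k*g)'(x)\le\tilde k(x)g(x)-\big[\tilde k(\tfrac x2)-\tilde k(x)\big]\big[g(\tfrac x2)-g(x)\big]\le wg^2.$$

Then $\lambda_\eta g'\le(w-\lambda_\eta')g^2<0$, a contradiction.

The triangle in eq. (6.1), taken at $\rho=x$, contains the square $(x/2,x)^2$. Hence $xg(x)\le K\sqrt{W_\eta(z(x))}$. Each point of the triangle has a coordinate larger than $x/2$, so

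$$W_\eta(z(x))\le Kg(\tfrac x2)\int_0^xvg(v)\,dv\le Kx\,g(\tfrac x2)\sqrt{W_\eta(z(x))}.$$

Together these give, for $x\le1/2$ and uniformly in $\eta$,

$$K^{-1}\sqrt{W_\eta(z(2x))}\le xg(x)\le K\sqrt{W_\eta(z(x))}. \tag{A.5}$$

The lower bound shows that $z(x)\to0$ as $x\to0$, uniformly in $\eta$. Concavity gives $z(x)\ge z_*x$. As $\eta\to0$, a subsequence therefore converges uniformly on $[0,1/2]$ to a non-zero concave solution of eq. (A.1).

This limit satisfies eqs. (A.2) and (A.5), with $\eta=0$, almost everywhere. The convolution in eq. (A.2) is continuous for $x>0$, so $g$ is continuous.

By eq. (A.5), $xg(x)$ is comparable to $\sqrt{W(z(x))}$. This function increases, and grows by a bounded factor when $x$ is doubled. Equation (5.1) follows. ∎
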